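# The number of states of a hierarchical reinforced urn process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a reinforced Hoppe urn process takes to discover its $k$th state. For urns sharing a parameter $\alpha$ and a discrete color distribution with infinite support, we give an almost sure expansion of the logarithm of this time. The remainder converges if and only if $\alpha=1$ or the color distribution has finite entropy. It follows that the infinite hidden Markov model visits about $\gamma\log\log n$ states in $n$ steps, with Gaussian fluctuations. With a Pitman–Yor oracle of discount $\sigma$, the number of states has order $(\log n)^{\sigma/(1-\sigma)}$. Its fluctuations are Gaussian for $\sigma\le 2/3$, while for $\sigma>2/3$ they converge almost surely after rescaling.

*Keywords:* Markov exchangeability; Hoppe's urn; Infinite hidden Markov models; Species sampling; Reverse martingales

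## 1. Introduction

In the hierarchical reinforced urn process of Fortini and Petrone (2012), a new urn is opened each time a new color appears. In this paper we ask how many urns are open after $n$ steps. This number, $K_n$, is the number of states that the infinite hidden Markov model (iHMM) of Beal et al. (2002) uses a priori for a sequence of length $n$. Beal et al. discuss its dependence on the hyperparameters, but we are not aware of published limit theorems for it.

The analogous problem for a *fixed* number of urns, with prescribed sample sizes, is well understood. For Dirichlet groups, the number of distinct colors has order $\log\log n$ under a Dirichlet oracle, and $(\log n)^\sigma$ under a Pitman–Yor oracle (Camerlenghi et al., 2019; Bassetti et al., 2020). Favaro et al. (2025) add fluctuation theorems and large deviations. For a single Pitman–Yor urn, Gaussian fluctuations hold for every $\sigma\in(0,1)$ (Bercu and Favaro, 2024; Wang, 2026). A related species sampling scheme for reversible chains is due to Bacallado et al. (2013).

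With a fixed number of urns, the number of calls to the oracle is independent of its answers, and the problem reduces to a single urn observed at an independent random time. This reduction fails for reinforced urn processes. Each new color opens an urn that makes further calls, and the walk itself decides how often each urn is sampled.

We show that this feedback can be described very precisely. Let $\tau_k$ be the time at which the $k$th state is discovered, and let $R_k$ be the mass of the color distribution outside the first $k$ states. Suppose that the urns share a parameter $\alpha$ and a discrete color distribution with infinite support. Our main result, Proposition 2, is that
$$
\log\tau_k=\sum_{i=1}^{k-1}\frac{E_i}{\alpha\, i\,R_i}+\big(\psi(\alpha)-\psi(1)\big)\log k+W_k , \tag{1}
$$
where $\psi$ is the digamma function and the $E_i$ are independent standard exponentials, independent of $(R_i)$. The remainder is always $o(\log k)$, and it converges exactly when $\alpha=1$ or the color distribution has finite entropy. In that case, (1) determines $\tau_k$ itself up to a convergent factor.

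For the iHMM, (1) yields a strong law, a central limit theorem and the limit law of the gaps between discoveries. For a Pitman–Yor oracle, it shows that the feedback changes the exponent of $\log n$ from $\sigma$ to $\sigma/(1-\sigma)$. It also reveals a phase transition at $\sigma=2/3$, which a single urn does not have.

Our main tool is the exchangeability of the $x_0$-blocks (Diaconis and Freedman, 1980), whose study for the iHMM is suggested at the end of Fortini and Petrone (2012). We use it through a leave-one-out identity in the spirit of Good (1953). The exponential variables come from the classical embedding of urns in continuous time (Athreya and Karlin, 1968).

Section 2 sets the notation. The expansion is proved in Section 3 and applied to hierarchical processes in Section 4. Section 5 contains some final remarks.

## 2. Brief review of reinforced Hoppe urns

Let $\alpha>0$, and let $p$ be a probability on a countably infinite set $I$, with $p(j)>0$ for all $j$. Write $N_n(j)$ for the number of times $m<n$ with $X_m=j$, and $t_n(i,j)$ for the number of transitions from $i$ to $j$ in $(X_0,\dots,X_n)$. The *reinforced Hoppe urn process* (Hoppe RUP) is defined by $X_0\sim p$ and
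$$
\mathbb P(X_{n+1}=j\mid\mathcal F_n)=\frac{\alpha p(j)+t_n(X_n,j)}{\alpha+N_n(X_n)},\qquad \mathcal F_n=\sigma(X_0,\dots,X_n). \tag{2}
$$
By Proposition 3 of Fortini and Petrone (2012), there is a random matrix $\Pi$, with i.i.d. $DP(\alpha p)$ rows, given which $(X_n)$ is a recurrent Markov chain with transition matrix $\Pi$ and initial law $p$. All entries of $\Pi$ are a.s. positive, so every state is visited infinitely often.

Let
$$
K_n=\#\{X_0,\dots,X_n\},\quad \tau_k=\min\{n:K_n=k\},\quad \xi_k^*=X_{\tau_k},\quad R_k=1-\sum_{i\le k}p(\xi_i^*).
$$
We also put
$$
D_m=K_{m+1}-K_m,\qquad \lambda_m=\frac1{\alpha+N_m(X_m)},\qquad z_m=\frac1{1+N_m(X_m)} .
$$
By (2), a discovery has conditional probability
$$
h_m=\mathbb E(D_m\mid\mathcal F_m)=\alpha R_{K_m}\lambda_m ,
$$
and the discovered state has law $p$ conditioned on the unseen states. Thus $(\xi_k^*)$ is a size-biased ordering of $I$, and $R_k\downarrow0$.

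Finally, $H_r=\sum_{i=1}^r1/i$, $\operatorname{Ent}(p)=-\sum_jp(j)\log p(j)$ and $c_\alpha=\psi(\alpha)-\psi(1)$. A sequence is said to *converge* only if its limit is finite.

## 3. Discovery times of a Hoppe RUP

In this section we condition on $X_0=x_0$. The letters $c,C$ denote positive constants that depend only on $\alpha$ and $p(x_0)$. We compare $\log n$ successively with
$$
\Theta_n=\sum_{m<n}\frac{z_m}{K_m},\qquad \Lambda_n=\sum_{m<n}\frac{\lambda_m}{K_m},
$$
and then randomize $\Lambda_n$ to obtain the sum in (1).

### 3.1. The $x_0$-blocks

Let $0=s_0<s_1<\cdots$ be the visits to $x_0$. The $b$th block is $(X_m:s_{b-1}\le m<s_b)$. Given $\Pi$, the blocks are i.i.d. Let $\mathcal G_b$ be the $\sigma$-field of the events of the block sequence that are invariant under permutations of the first $b$ blocks. These $\sigma$-fields decrease.

Let $V_b(j)$ be the number of visits to $j$ in block $b$, and let $G_1(j),G_2(j),\dots$ be the nonzero terms of $(V_b(j))_{b\ge1}$. For $j\ne x_0$, let $\rho_j$ be the probability, given $\Pi$, that the chain started at $j$ returns to $j$ before hitting $x_0$. Put $\rho_{x_0}=0$. Given $\Pi$ and the path up to the first visit to $j$, the $G_i(j)$ are i.i.d. geometric on $\{1,2,\dots\}$, with mean $1/(1-\rho_j)$.

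**Lemma 1.** *Almost surely, $-\sum_j\log(1-\rho_j)<\infty$, the ratio $s_b/b$ converges to a positive limit, and*
$$
A:=\sup_{j,i}\frac{G_1(j)+\dots+G_i(j)}{i}<\infty .
$$

**Proof.** Let $j\ne x_0$, and let $\rho_j'$ be the probability, given $\Pi$, that a block contains $j$. Start the urn process from $j$ or from $x_0$. Until one of these two states is hit at a positive time, (2) assigns them probabilities in the ratio $p(j):p(x_0)$. Hence
$$
\mathbb E\rho_j=\mathbb E\rho'_j=\frac{p(j)}{p(j)+p(x_0)} ,
$$
so both $\sum\rho_j$ and $\sum\rho'_j$ are a.s. finite. Since $\rho_j\le1-\Pi_{j,x_0}<1$, the first claim follows. The mean block length given $\Pi$ is $1+\sum_{j\neq x_0}\rho_j'/(1-\rho_j)<\infty$, which gives the second.

Given $\Pi$, the sequence $i^{-1}(G_1(j)+\dots+G_i(j))-1$ is a nonnegative reverse martingale with mean $\rho_j/(1-\rho_j)$. Its supremum is finite, and exceeds $1$ with probability at most $\rho_j/(1-\rho_j)$. The Borel–Cantelli lemma gives $A<\infty$. □

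For a finite $(\mathcal F_n)$-stopping time $\nu$, let $\nu'$ be the first visit to $x_0$ strictly after $\nu$, and put $Z(\nu)=\sum_{\nu\le m<\nu'}z_m$.

**Lemma 2.** *Uniformly in $\nu$, $\mathbb E Z(\nu)^4\le C$ and $\mathbb E(K_{\nu'}-K_\nu)^2\le C$.*

**Proof.** The step from $X_m$ leads to $x_0$ with conditional probability at least $\alpha p(x_0)\lambda_m\ge az_m$, where $a=\min(\alpha,1)p(x_0)$. Since $e^{az}(1-az)\le1$, the process
$$
\mathbf 1\{\nu'>n\}\exp\Big(a\sum_{\nu\le m<n}z_m\Big),\qquad n\ge\nu,
$$
is a supermartingale. The maximal inequality gives $\mathbb P(Z(\nu)>x+1)\le e^{-ax}$.

The same step leads to a new state with probability at most $\alpha\lambda_m$. So, from any stopping time, a discovery precedes the next visit to $x_0$ with conditional probability at most $1/(1+p(x_0))$. Thus $K_{\nu'}-K_\nu$ has a geometric tail. □

### 3.2. A logarithmic clock

**Proposition 1.** *The sequence $\Theta_n-\log n$ converges a.s.*

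**Proof.** Write $\bar K_b=K_{s_b}$ and, with $0/0=0$,
$$
y_b(j)=\frac{V_b(j)}{N_{s_b}(j)},\qquad S_b=\sum_jy_b(j),\qquad Y_b=\frac{S_b}{\bar K_b}.
$$
The variables $\bar K_b$ and $N_{s_b}(j)=\sum_{i\le b}V_i(j)$ are $\mathcal G_b$-measurable. Averaging over the position of the last block gives the basic identity
$$
\mathbb E(Y_b\mid\mathcal G_b)=\frac1{\bar K_b}\sum_{j:\,N_{s_b}(j)>0}\frac1b=\frac1b . \tag{3}
$$

*Step 1: $\sum_b\mathbb EY_b^2<\infty$.* For a state $j$ in block $b$, let $Z_b(j)$ be the value of $Z(\nu)$ at the first visit to $j$ in that block. Each $y_b(j)$ is at most the sum of the $z_m$ over the visits to $j$ in block $b$. Hence $Z_b(j)$ dominates the sum of the $y_b(j')$ over the states $j'$ that enter the block no earlier than $j$.

Split $S_b=S'+S''$ according to whether $y_b(j)\le1/\bar K_b$ or not. The Cauchy–Schwarz inequality and the preceding remark give, respectively,
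$$
S'^2\le\bar K_b^{1/2}\sum_jy_b(j)^{3/2},\qquad S''^2\le2\bar K_b^{1/2}\sum_jy_b(j)^{3/2}Z_b(j).
$$
Therefore
$$
Y_b^2\le2\bar K_b^{-3/2}\sum_jy_b(j)^{3/2}\big(1+2Z_b(j)\big). \tag{4}
$$

Index the pairs $(b,j)$ by $(k,i)$, where $j=\xi_k^*$ and $b$ is the $i$th block containing $j$. Then $\bar K_b\ge k$ and $y_b(j)=G_i/(G_1+\dots+G_i)$, with $G_r=G_r(\xi_k^*)$. Given that their sum is $N$, the variables $G_1,\dots,G_i$ form a uniform composition of $N$. Consequently, the conditional mean of $G_i(G_i+1)$ is
$$
2\binom{N+1}{i+1}\Big/\binom{N-1}{i-1}=\frac{2N(N+1)}{i(i+1)}\le\frac{2N^2}{i^2}.
$$
So the variable $y_b(j)$ with index $(k,i)$ has second moment at most $2/i^2$. By (4), Hölder's inequality with exponents $4/3$ and $4$, and Lemma 2,
$$
\sum_b\mathbb EY_b^2\le C\sum_{k,i}k^{-3/2}i^{-3/2}<\infty .
$$

*Step 2: $\sum_b(Y_b-1/b)$ converges a.s.* For $b\ge2$, $Y_b$ is $\mathcal G_{b-1}$-measurable. By (3), the terms of the series are reverse martingale differences. Doob's inequality, applied backwards from an arbitrary terminal index, gives
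$$
\mathbb P\Big(\sup_{b\ge a}\Big|\sum_{i=a}^b(Y_i-1/i)\Big|>2\varepsilon\Big)\le\varepsilon^{-2}\sum_{i\ge a}\mathbb EY_i^2\longrightarrow0\qquad(a\to\infty).
$$

*Step 3: comparison with $\Theta$.* Let $Z_b=Z(s_{b-1})\ge S_b$. Since $\bar K_{b-1}\le K_m\le\bar K_b$ within block $b$,
$$
0\le\Theta_{s_b}-\Theta_{s_{b-1}}-Y_b\le(Z_b-S_b)+Y_b\,\frac{\bar K_b-\bar K_{b-1}}{\bar K_{b-1}} . \tag{5}
$$
The contribution of state $j$ to $\sum_b(Z_b-S_b)$ is the increasing limit, as $i\to\infty$, of
$$
H_{G_1+\dots+G_i}-\sum_{r\le i}\frac{G_r}{G_1+\dots+G_r},\qquad G_r=G_r(j).
$$
Given $\Pi$, the subtracted sum has mean $H_i$. Since $H_N-H_i\le\log(N/i)$ for $N\ge i$, Jensen's inequality bounds the conditional mean of the display by $-\log(1-\rho_j)$. By Lemma 1, $\sum_b(Z_b-S_b)<\infty$ a.s.

Next, consider the first discovery in each block that contains one. This gives
$$
\sum_b\Big(\frac{\bar K_b-\bar K_{b-1}}{\bar K_{b-1}}\Big)^2\le\sum_{k\ge2}\frac{(1+K_{\tau_k'}-k)^2}{(k-1)^2},
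$$
which has finite mean by Lemma 2. By Step 1 and Cauchy–Schwarz, the last term of (5) is also a.s. summable.

Thus $\Theta_{s_b}-\log b$ converges a.s. The result follows because $\Theta_n$ is increasing and $s_b/b$ has a positive finite limit. □

### 3.3. The role of the entropy

To pass from $\Theta_n$ to $\Lambda_n$, note that $\lambda_m-z_m=(1-\alpha)\lambda_mz_m$. Put
$$
g(N)=\sum_{r\ge N}\frac1{(\alpha+r)(1+r)},\qquad F_n=\sum_{j\in\{X_0,\dots,X_n\}}g(N_n(j)),\qquad f_n=\frac{F_n}{K_n}.
$$
Then $c\le(1+N)g(N)\le C$ and $(1-\alpha)g(0)=-c_\alpha$. Moreover, $F_{m+1}-F_m=g(0)D_m-\lambda_mz_m$, so that
$$
\frac{\lambda_mz_m}{K_m}=f_m-f_{m+1}+\big(g(0)-f_{m+1}\big)\frac{D_m}{K_m}.
$$
Summing over $m$, we obtain the exact relation
$$
\Lambda_n-\Theta_n=-c_\alpha H_{K_n-1}+(1-\alpha)\big(g(0)-f_n-\Delta_n\big),\qquad \Delta_n=\sum_{m<n}f_{m+1}\frac{D_m}{K_m}. \tag{6}
$$

We shall use Lévy's extension of the Borel–Cantelli lemma (see Doob, 1953, Ch. VII). It states that a series of uniformly bounded, nonnegative, adapted variables converges a.s. on the same event as the series of their one-step conditional means. We also need its reverse version.

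**Lemma 3.** *Let $(\mathcal H_l)$ be decreasing $\sigma$-fields, let $v_l\in[0,1]$ be $\mathcal H_{l-1}$-measurable, and put $\hat v_l=\mathbb E(v_l\mid\mathcal H_l)$. Then, a.s., $\sum v_l<\infty$ if and only if $\sum\hat v_l<\infty$.*

**Proof.** The indicator $\chi_l=\mathbf 1\{\sum_{i>l}v_i\le1\}$ is $\mathcal H_l$-measurable. Hence $\mathbb E\sum\chi_l\hat v_l=\mathbb E\sum\chi_lv_l\le2$. If $\sum v_l<\infty$, then $\chi_l=1$ eventually, so $\sum\hat v_l<\infty$. For the converse, define $\chi_l$ using $\hat v_i$. □

**Lemma 4.** *Almost surely, $K_{2n}/K_n\to1$ and $f_n\to0$. Furthermore, $\Delta_\infty<\infty$ a.s. if $\operatorname{Ent}(p)<\infty$, and $\Delta_\infty=\infty$ a.s. otherwise.*

**Proof.** For $l\ge1$, let $b_l=2^l-1$, $n_l=s_{b_l}$ and $\mathcal H_l=\mathcal G_{b_l}$. Put
$$
\kappa_l=K_{n_l},\qquad \delta_l=1-\kappa_{l-1}/\kappa_l,\qquad r_l=R_{\kappa_l},
$$
with $\kappa_0=0$. The variables $\kappa_l$ and $r_l$ are $\mathcal H_l$-measurable. Call $\{n_{l-1}\le m<n_l\}$ the $l$th epoch. By Proposition 1 and Lemma 1, the increment of $\Theta$ over this epoch tends to $\log2$. Since $c\le\lambda_m/z_m\le C$, the corresponding increment $\theta_l$ of $\Lambda$ eventually lies in $[c,C]$.

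*Step 1: $\delta_l\to0$.* The martingale $\sum_{m<n}(D_m-h_m)/K_m$ has variance at most $\mathbb E\sum_m D_m/K_m^2=\sum_k k^{-2}$, so it converges. Therefore
$$
\delta_l\le\sum_{m\in\text{epoch }l}\frac{D_m}{K_m}\le\alpha r_{l-1}\theta_l+o(1)\longrightarrow0 .
$$
Since $n_l/2^l$ has a positive finite limit, $K_{2n}/K_n\to1$.

*Step 2: $f_n\to0$.* Let $\iota_j$ be the first block containing $j$, and let $M_l(j)$ be the number of blocks containing $j$ among the first $b_l$. Define
$$
u_l=\frac1{\kappa_l}\sum_{\iota_j\le b_l}\frac1{1+M_l(j)},\qquad
v_l=\frac1{\kappa_l}\sum_{\iota_j\le b_{l-1}}\frac1{1+M_l(j)},\qquad
w_l=\frac1{\kappa_l}\sum_{\iota_j\le b_l}\frac{\iota_j}{2^l}.
$$
Given $\mathcal H_l$, the blocks containing $j$ occupy a uniform subset of $\{1,\dots,b_l\}$ of size $M_l(j)$. If this subset is nonempty, its minimum has mean $2^l/(1+M_l(j))$, and is at most $b_{l-1}$ with probability at least $b_{l-1}/b_l$. Thus, for $l\ge2$,
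$$
\mathbb E(w_l\mid\mathcal H_l)=u_l,\qquad \mathbb E(v_l\mid\mathcal H_l)\ge u_l/3 . \tag{7}
$$
Exactly $\kappa_a-\kappa_{a-1}$ states have $2^{a-1}\le\iota_j<2^a$. Hence
$$
\delta_l/2\le w_l\le\sum_{a\le l}2^{a-l}\delta_a . \tag{8}
$$
So $w_l\to0$ a.s. Since $0\le w_l\le1$, (7) and reverse martingale convergence give
$$
\limsup_lu_l\le\mathbb E\Big(\sup_{i\ge a}w_i\,\Big|\,\bigcap_l\mathcal H_l\Big)\downarrow0\qquad(a\to\infty).
$$

Now let $m$ be in epoch $l$. A state with $\iota_j\le b_{l-1}$ satisfies $M_{l-1}(j)\le N_m(j)\le AM_l(j)$. The remaining states form a fraction at most $\delta_l$ of those seen by time $m$. Therefore
$$
cv_l/A\le f_m\le C(u_{l-1}+\delta_l), \tag{9}
$$
and $f_n\to0$.

*Step 3: reduction.* We have $|f_{m+1}-f_m|\le C/K_m$. So $\Delta_\infty$ is finite if and only if $\sum f_mD_m/K_m$ is finite. By Lévy's lemma, this is a.s. equivalent to $\sum f_mh_m/K_m<\infty$. By (9) and the bounds on $\theta_l$, we obtain a.s. the implications
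$$
\sum_lr_{l-1}(u_{l-1}+\delta_l)<\infty\ \Longrightarrow\ \Delta_\infty<\infty\ \Longrightarrow\ \sum_lr_lv_l<\infty . \tag{10}
$$
We shall also use the identity
$$
\sum_k\frac{R_k}k=\sum_kp(\xi_k^*)H_{k-1}. \tag{11}
$$

*Step 4: finite entropy.* Each discovery yields a given unseen state $j$ with probability at least $p(j)$. So, if $j=\xi_k^*$, then $k-1$ has mean at most $1/p(j)$. By Jensen's inequality, (11) has mean at most $1+\operatorname{Ent}(p)$.

Since $r_l\delta_l\le\sum_{\kappa_{l-1}<k\le\kappa_l}R_k/k$, we get $\sum\mathbb E(r_l\delta_l)<\infty$. By (7), (8) and the monotonicity of $r_l$,
$$
\sum_l\mathbb E(r_lu_l)=\sum_l\mathbb E(r_lw_l)\le2\sum_a\mathbb E(r_a\delta_a)<\infty .
$$
Also, $\sum(r_{l-1}-r_l)\delta_l\le1$. The first condition in (10) therefore holds a.s.

*Step 5: the converse.* Work on the event $\{\Delta_\infty<\infty\}$, where $\sum r_lv_l<\infty$. Both $r_lv_l$ and $r_l\delta_l$ are $\mathcal H_{l-1}$-measurable. Lemma 3 and (7) give $\sum r_lu_l<\infty$. By (7) and (8), $\mathbb E(r_l\delta_l\mid\mathcal H_l)\le2r_lu_l$, so Lemma 3 now gives $\sum r_l\delta_l<\infty$. Hence $\sum r_{l-1}\delta_l<\infty$ too. Since $\delta_l\to0$ and
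$$
\sum_{\kappa_{l-1}<k\le\kappa_l}\frac{R_k}k\le \frac{r_{l-1}\delta_l}{1-\delta_l},
$$
the series (11) is finite. By Gibbs' inequality,
$$
\operatorname{Ent}(p)\le\sum_kp(\xi_k^*)\log(\pi^2k^2/6)<\infty . \tag{12}
$$
So $\{\Delta_\infty<\infty\}$ is a null event when $\operatorname{Ent}(p)=\infty$. □

### 3.4. The expansion

Enlarge the probability space with i.i.d. standard exponentials $(e_m)$, independent of $(X_n)$ and $\Pi$, and put
$$
E_k=\sum_{\tau_k\le m<\tau_{k+1}}h_me_m,\qquad T_k=\sum_{i<k}\frac{E_i}{\alpha iR_i}=\sum_{m<\tau_k}\frac{\lambda_me_m}{K_m}.
$$

**Lemma 5.** *The $E_k$ are i.i.d. standard exponentials, independent of $(\xi_k^*)$. Moreover, $T_k-\Lambda_{\tau_k}$ converges a.s.*

**Proof.** Use the filtration generated by $X_0,\dots,X_n,e_0,\dots,e_{n-1}$. Fix $t>0$ and a state $j$ unseen at time $\tau_k$. For $n\ge\tau_k$, multiply
$$
\exp\Big(-t\sum_{\tau_k\le m<n\wedge\tau_{k+1}}h_me_m\Big)
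$$
by $p(j)/(R_k(1+t))$ if $n<\tau_{k+1}$, and by $\mathbf 1\{\xi_{k+1}^*=j\}$ otherwise. The result is a bounded martingale, because
$$
\frac1{1+th}\Big(h+\frac{1-h}{1+t}\Big)=\frac1{1+t}.
$$
Thus, given the past at $\tau_k$, the variable $E_k$ is standard exponential and independent of $\xi_{k+1}^*$. The conditional law of $\xi_{k+1}^*$ depends only on $\xi_1^*,\dots,\xi_k^*$. The first claim follows by induction.

Given $(X_n)$, the series $\sum\lambda_m(e_m-1)/K_m$ has independent centered terms. Since $K_m\ge k$ whenever $X_m=\xi_k^*$, its total variance is at most $\sum_kk^{-2}\sum_{r\ge0}(\alpha+r)^{-2}<\infty$. □

We can now state the main result.

**Proposition 2.** *Let $(X_n)$ be a Hoppe RUP with parameter $\alpha>0$ and a discrete color distribution $p$ with infinite support. With $(E_k)$ as in Lemma 5, the expansion (1) holds, and almost surely:*

(a) *$W_k=o(\log k)$;*

(b) *if $\alpha=1$ or $\operatorname{Ent}(p)<\infty$, then $W_k$ converges;*

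(c) *if $\operatorname{Ent}(p)=\infty$, then $W_k\to+\infty$ for $\alpha<1$, and $W_k\to-\infty$ for $\alpha>1$.*

**Proof.** Combine Proposition 1, relation (6) at $n=\tau_k$, and Lemmas 4 and 5. They show that
$$
\log\tau_k-T_k-c_\alpha\log k-(1-\alpha)\Delta_{\tau_k}
$$
converges a.s. Since $f_n\to0$, we have $\Delta_{\tau_k}=o(\log k)$, which gives (a). Statements (b) and (c) follow from the last part of Lemma 4. □

## 4. Hierarchical RUPs

We now let the colors come from an oracle urn. Let $q$ be a diffuse distribution, $0\le\sigma<1$ and $\gamma>-\sigma$. Let $p$ be a Pitman–Yor process with discount $\sigma$, concentration $\gamma$ and base measure $q$. Given $p$, let $(X_n)$ be a Hoppe RUP with parameters $\alpha$ and $p$. For $\sigma=0$, this is the hierarchical RUP of Fortini and Petrone (2012, Sections 4.2–4.3), that is, the state process of the iHMM.

The weights of $p$ in size-biased order have the stick-breaking representation (Pitman, 2006, Theorem 3.2)
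$$
R_k=U_1\cdots U_k,\qquad U_i\sim\text{Beta}(\gamma+i\sigma,\,1-\sigma)\ \text{independent}.
$$
By Lemma 5, applied given $p$, the sequence $(E_i)$ is independent of $(U_i)$. Also, $\mathbb ER_k$ decays at least polynomially, so $\operatorname{Ent}(p)<\infty$ a.s. by (11) and (12). Hence $W_k$ converges a.s. throughout this section.

### 4.1. The infinite hidden Markov model

**Proposition 3.** *Let $\sigma=0$. Then*
$$
\frac{K_n}{\log\log n}\to\gamma\ \text{ a.s.},\qquad \frac{K_n-\gamma\log\log n}{\sqrt{\gamma\log\log n}}\Rightarrow N(0,1).
$$
*Moreover, $\alpha kR_k\log\tau_k\Rightarrow\text{Gamma}(\gamma,1)$, and*
$$
\mathbb P(\tau_{k+1}>\tau_k^{\,x})\to x^{-\gamma}\qquad\text{for every }x\ge1 .
$$

**Proof.** The variables $-\log U_i$ are i.i.d. exponential with mean $1/\gamma$, and $\log E_k=o(k)$ a.s. So $k^{-1}\log T_k\to1/\gamma$, and $\log\tau_k\sim T_k$ by Proposition 2. Inverting gives the strong law.

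Next,
$$
\alpha kR_kT_k=\sum_{i=1}^{k-1}\frac k{k-i}\,E_{k-i}\,U_k\cdots U_{k-i+1}.
$$
Reverse the indices and use $k/(k-i)\le i+1$. By dominated convergence, the sum converges in law to $\Gamma=\sum_{i\ge1}E_iU_1\cdots U_i$. This classical perpetuity is the unique solution in law of $\Gamma=U(E+\Gamma)$, with independent variables on the right (Vervaat, 1979). Since $U\sim\text{Beta}(\gamma,1)$, the solution is $\text{Gamma}(\gamma,1)$.

It follows that $\log\log\tau_k=-\log R_k-\log k+O_{\mathbb P}(1)$. Hence $(\gamma\log\log\tau_k-k)/\sqrt k\Rightarrow N(0,1)$, and the central limit theorem follows from $\{K_n\ge k\}=\{\tau_k\le n\}$.

Finally, $T_{k+1}/T_k=1+E_k/(\alpha kR_kT_k)\Rightarrow1+E/\Gamma$, and
$$
\mathbb P(1+E/\Gamma>x)=\mathbb Ee^{-(x-1)\Gamma}=x^{-\gamma}. \qquad □
$$

### 4.2. A Pitman–Yor oracle

For $\sigma>0$, the logarithmic term and the convergence of $W_k$ both become relevant. Put $\beta=(1-\sigma)/\sigma$.

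**Proposition 4.** *Let $0<\sigma<1$. The limit $L=\lim_k k^\beta R_k$ exists a.s. in $(0,\infty)$. For large $n$, define*
$$
x_n=\big\{\alpha L\,(\beta\log n-c_\alpha\log\log n)\big\}^{1/\beta}.
$$
*Then $K_n/x_n\to1$ a.s., so that $K_n\sim(\alpha\beta L\log n)^{\sigma/(1-\sigma)}$. Furthermore:*

(a) *if $\sigma<2/3$, then $\dfrac{K_n-x_n}{\sqrt{x_n}}\Rightarrow N\Big(0,\dfrac{2+\sigma}{2-3\sigma}\Big)$;*

(b) *if $\sigma=2/3$, then $\dfrac{K_n-x_n}{\sqrt{x_n\log x_n}}\Rightarrow N(0,4)$;*

(c) *if $\sigma>2/3$, then $\dfrac{K_n-x_n}{x_n^{\,2-1/\sigma}}$ converges a.s. to a random variable whose law has no atoms.*

**Proof.** *Step 1: linearization.* Let $\eta_i=-\log U_i+\mathbb E\log U_i$ and $\zeta_i=\sum_{j>i}\eta_j$. The polygamma formulas for the cumulants of $\log U_i$ give
$$
-\mathbb E\log U_i=\frac\beta i+O(i^{-2}),\qquad \mathbb E\eta_i^2\sim\frac{\beta(1+\beta)}{i^2},\qquad \mathbb E\eta_i^4=O(i^{-4}).
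$$
So $L$ exists, $\zeta_i\to0$ a.s., $\mathbb E\zeta_i^2=O(1/i)$, and
$$
1/R_i=L^{-1}i^\beta\exp\{-\zeta_i+O(1/i)\}.
$$
Expanding the exponential,
$$
\alpha LT_k=\sum_{i<k}i^{\beta-1}+Q_k-\sum_{i<k}i^{\beta-1}(E_i-1)\zeta_i+\sum_{i<k}i^{\beta-1}E_i\,O(\zeta_i^2+1/i), \tag{13}
$$
where the implied constant is random and
$$
Q_k=\sum_{i<k}i^{\beta-1}(E_i-1-\zeta_i).
$$

Call a sequence *negligible* if, almost surely, it converges when $\beta\le3/4$ and is $o(k^{\beta-3/4})$ when $\beta>3/4$. Divide the $i$th terms of the last two sums in (13) by $i^{\max(0,\beta-3/4)}$. Both resulting series converge a.s. Indeed, given $(\zeta_i)$, the first has independent centered terms whose variances have means $O(i^{-3/2})$. The second is dominated, up to a random constant, by a series whose terms have means $O(i^{-5/4})$.

By Kronecker's lemma, both sums are negligible. So is $\sum_{i<k}i^{\beta-1}-k^\beta/\beta$. Proposition 2 now gives
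$$
\alpha L\log\tau_k=k^\beta/\beta+\alpha Lc_\alpha\log k+Q_k+\varepsilon_k , \tag{14}
$$
with $\varepsilon_k$ negligible.

The series $\sum(E_i-1-\zeta_i)/i$ converges a.s., so $Q_k=o(k^\beta)$. Also, $Q_{k+1}-Q_k=O(k^{\beta-1}\log k)$ a.s. Using $\tau_{K_n}\le n<\tau_{K_n+1}$ in (14), we first get $K_n^\beta\sim\alpha\beta L\log n$. In particular, $\beta\log K_n-\log\log n$ converges. We then get
$$
x_n^\beta-K_n^\beta=\beta Q_{K_n}+\varepsilon_n' , \tag{15}
$$
where a.s. $\varepsilon'_n$ converges if $\beta\le3/4$ and is $o(K_n^{\beta-3/4})$ otherwise. Note also that
$$
x_n^\beta-K_n^\beta=(\beta+o(1))\,x_n^{\beta-1}(x_n-K_n). \tag{16}
$$

*Step 2: the case $\sigma\le2/3$, that is, $\beta\ge1/2$.* With $\varphi_j=\sum_{i<j}i^{\beta-1}\sim j^\beta/\beta$, we can write $Q_k$ as a sum of independent variables:
$$
Q_k=\sum_{i<k}i^{\beta-1}(E_i-1)-\sum_{j\ge2}\varphi_{j\wedge k}\,\eta_j .
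$$
Let $a_k^2$ be its variance. For $\beta>1/2$,
$$
a_k^2\sim\Big\{\frac1{2\beta-1}+\frac{1+\beta}\beta\Big(\frac1{2\beta-1}+1\Big)\Big\}k^{2\beta-1}=\frac{2+\sigma}{2-3\sigma}\,k^{2\beta-1}.
$$
For $\beta=1/2$, $a_k^2\sim(1+3)\log k$. The fourth moments of the summands add up to $O(\log k+k^{4\beta-3})=o(a_k^4)$. By Lyapunov's theorem, $Q_k/a_k\Rightarrow N(0,1)$.

The contribution to $Q_k$ of any finite set of the $E_i,\eta_i$ is eventually constant in $k$, while $a_k\to\infty$. Approximating events by cylinders, the same limit therefore holds conditionally on any event of positive probability determined by $(E_i,\eta_i)_{i\ge1}$. This includes events determined by $L$.

To replace $k$ by $K_n$, we follow the method of Blum et al. (1963). For $\epsilon>0$, $0<t<1$ and $k\ge1/t$,
$$
\mathbb P\Big(\max_{k\le i\le(1+t)k}|Q_i-Q_k|>\epsilon a_k\Big)\le C_\epsilon t^2 . \tag{17}
$$
Indeed, the terms in $E_i-1$ have a maximal partial sum of $L^4$-norm $O(t^{1/2}k^{\beta-1/2})$, by Doob's inequality. The absolute values of the terms in $\zeta_i$ have a sum of $L^2$-norm $O(tk^{\beta-1/2})$.

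Now $K_n/(\log n)^{1/\beta}\to Y=(\alpha\beta L)^{1/\beta}$ a.s. Take a compact interval in $(0,\infty)$ that contains $Y$ with high probability. Cover it with $O(1/t)$ cells $(y,(1+t)y)$ whose endpoints are not atoms of $Y$. When $Y$ is in such a cell, $K_n$ eventually lies between $k_n=\lceil y(\log n)^{1/\beta}\rceil$ and $(1+t)k_n$.

By (17), summed over the cells, $|Q_{K_n}-Q_{k_n}|\le\epsilon a_{k_n}$ outside an event of probability $O(t)+o(1)$. Also, $a_{K_n}/a_{k_n}=1+O(t)+o(1)$. Conditionally on each cell, $Q_{k_n}/a_{k_n}\Rightarrow N(0,1)$. Let $t\to0$, then $\epsilon\to0$, and then enlarge the interval. We obtain $Q_{K_n}/a_{K_n}\Rightarrow N(0,1)$. Since $\varepsilon_n'=o(a_{K_n})$, statements (a) and (b) follow from (15) and (16).

*Step 3: the case $\sigma>2/3$, that is, $\beta<1/2$.* Now $\sum i^{2\beta-2}$ and $\sum i^{\beta-1}\mathbb E|\zeta_i|$ are finite, so $Q_k$ converges a.s. Since $1-\beta=2-1/\sigma$, (15) and (16) give the convergence in (c). The limit equals $-J-\alpha Lc_\alpha\beta^{-1}\log(\alpha\beta L)$, where
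$$
J=\lim_k\big(\alpha L\log\tau_k-k^\beta/\beta-\alpha Lc_\alpha\log k\big).
$$

To see that it has no atoms, condition on $p$ and $X_0=x_0$. Delete all steps $x_0\to x_0$ from the path, obtaining a path $X'$ with discovery times $\tau'_k$. This leaves $(\xi_k^*)$, and hence $L$, unchanged. Given $\Pi$, the path $X'$ is a Markov chain whose matrix $\Pi'$ is obtained by removing $\omega=\Pi_{x_0,x_0}$ and renormalizing that row. By the neutrality of the Dirichlet distribution, the beta variable $\omega$ is independent of $(\Pi',X')$.

Let $\pi'$ be the limiting frequency of $x_0$ in $X'$, which is positive by Lemma 1. The law of large numbers gives $\tau_k/\tau_k'\to1+\pi'\omega/(1-\omega)$. Therefore
$$
J=J'+\alpha L\log\Big(1+\frac{\pi'\omega}{1-\omega}\Big),
$$
where $J'$, $L$ and $\pi'$ are functions of $(p,X')$. Given $(p,X')$, the limit in (c) is thus a strictly monotone function of a continuous random variable. □

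## 5. Final remarks

The leading term of (1) has a simple interpretation. On the time scale $\log n$, each open urn calls the oracle at rate $\alpha$, however rarely it is visited, so that discoveries occur at rate $\alpha kR_k$. Proposition 2 shows that, under finite entropy, the rest of the dynamics contributes only an explicit multiple of $\log k$ and a convergent term. For a Pitman–Yor oracle with $\sigma>2/3$, the convergent terms dominate the sampling noise. In particular, the proof of Proposition 4(c) shows that a single entry of $\Pi$ then affects the fluctuations of $K_n$ forever.

There is also a consequence for prior specification. By Lemma 4, $K_{2n}/K_n\to1$, and hence $K_n=n^{o(1)}$, for every discrete color distribution with infinite support. Thus, as long as the local urns are Hoppe urns with a common parameter, no discrete oracle gives polynomial growth of the number of states.

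Our results concern the prior law of the state process, and we make no claim about posterior inference on the number of hidden states. The law of the limit of $W_k$ remains to be identified.

## References

Athreya, K.B., Karlin, S., 1968. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. Annals of Mathematical Statistics 39, 1801–1817.

Bacallado, S., Favaro, S., Trippa, L., 2013. Bayesian nonparametric analysis of reversible Markov chains. Annals of Statistics 41, 870–896.

Bassetti, F., Casarin, R., Rossini, L., 2020. Hierarchical species sampling models. Bayesian Analysis 15, 809–838.

Beal, M.J., Ghahramani, Z., Rasmussen, C.E., 2002. The infinite hidden Markov model. Advances in Neural Information Processing Systems 14, 577–584.

Bercu, B., Favaro, S., 2024. A martingale approach to Gaussian fluctuations and laws of iterated logarithm for Ewens–Pitman model. Stochastic Processes and their Applications 178, 104493.

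Blum, J.R., Hanson, D.L., Rosenblatt, J.I., 1963. On the central limit theorem for the sum of a random number of independent random variables. Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete 1, 389–393.

Camerlenghi, F., Lijoi, A., Orbanz, P., Prünster, I., 2019. Distribution theory for hierarchical processes. Annals of Statistics 47, 67–92.

Diaconis, P., Freedman, D., 1980. De Finetti's theorem for Markov chains. Annals of Probability 8, 115–130.

Doob, J.L., 1953. Stochastic Processes. Wiley, New York.

Favaro, S., Feng, S., Paguyo, J.E., 2025. Asymptotic behavior of clusters in hierarchical species sampling models. arXiv:2501.09741.

Fortini, S., Petrone, S., 2012. Hierarchical reinforced urn processes. Statistics and Probability Letters 82, 1521–1529.

Good, I.J., 1953. The population frequencies of species and the estimation of population parameters. Biometrika 40, 237–264.

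Pitman, J., 2006. Combinatorial Stochastic Processes. Lecture Notes in Mathematics, vol. 1875. Springer, Berlin.

Vervaat, W., 1979. On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. Advances in Applied Probability 11, 750–783.

Wang, Y., 2026. On central limit theorems for the Ewens–Pitman model. arXiv:2603.16431.
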